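# Inner-Product Lower Bounds for Tangent Gaussian Sampling with a Black-Box Riemannian Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private Riemannian optimization perturbs each gradient with tangent Gaussian noise. Isometric transport generates this noise quickly on several explicit manifolds. On a general $d$-dimensional manifold, one falls back on Markov chain Monte Carlo or on Gram–Schmidt orthogonalization, which needs $d(d+1)/2$ inner products. We show that if the metric is available only through inner products and is otherwise unrestricted, not one of them can be saved. With fewer, no sampler guarantees total variation error below one, and no data-independent additive noise of any distribution or size is differentially private. For metrics of condition number at most $\kappa$, with $\kappa$ and $d$ above a constant, sampling to any fixed error below one needs $\Omega(d\min\{\sqrt\kappa,d\})$ inner products. This is tight up to a factor $\log d$, and it gains a factor $d$, up to logarithms, over what matrix-vector lower bounds imply. All bounds allow randomization, adaptivity, exact real answers and arbitrary linear measurements of the metric.

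## 1 Introduction

Differential privacy (DP) limits the influence of a single record on the output of an algorithm (Dwork et al., 2006). In optimization, it is often obtained by adding noise to gradients. Han et al. (2022) extend this approach to Riemannian manifolds, using noise that is Gaussian with respect to the inner product of the current tangent space.

Generating this noise can dominate the running time. Utpala et al. (2023) compare three strategies. The first is Markov chain Monte Carlo (MCMC). The second constructs an orthonormal basis, which for a general metric takes $\mathcal O(d^2)$ inner products by Gram–Schmidt. The third, which they propose, samples at a convenient reference point and moves the sample by a linear isometry. It costs $\mathcal O(d)$ operations on spheres and hyperbolic spaces, and $\mathcal O(d^{3/2})$ on positive definite matrices.

Each of these fast samplers uses a formula derived for one geometry. Gram–Schmidt and MCMC need only a routine that evaluates the metric. We ask how much of the speedup can be obtained from that routine alone. Our contributions are the following.

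1. **Unrestricted metrics.** A sampler that works for every metric needs exactly $d(d+1)/2$ inner products in the worst case, for every total variation error below one (Theorem 5).
2. **Bounded condition number.** For fixed error and sufficiently large $\kappa$ and $d$, the cost is $\Omega(d\min\{\sqrt\kappa,d\})$ (Theorem 7). For small error $\alpha$ and large $d$, a $1-\mathcal O(\alpha)$ fraction of the Gram–Schmidt cost is needed already at condition number $\mathcal O(d^2/\alpha^4)$ (Theorem 8).
3. **Other noise distributions.** For unrestricted metrics, the exact bound holds for all private, data-independent additive noise (Theorem 5). The bound $\Omega(d\min\{\sqrt\kappa,d\})$ also extends to such noise, under a second-moment condition and for small $\delta$ (Theorem 9).

**Organization.** Section 2 gives background and earlier work. Section 3 defines the query model and presents the upper bounds and two basic lemmas. Section 4 treats unrestricted metrics, and Section 5 treats bounded condition number. Section 6 concludes. Proofs are in Appendix A.

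## 2 Preliminaries and related work

**Notation.** The space $\mathrm{SYM}(d)$ of symmetric matrices carries the trace inner product and has dimension $N_d=d(d+1)/2$. Its positive definite elements form $\mathrm{SPD}(d)$. We write $\lambda(G)$ for the smallest eigenvalue, $\|G\|$ for the operator norm and $|x|$ for the Euclidean norm. Let
$$\mathcal G_\kappa=\{G\in\mathrm{SYM}(d): I\preceq G\preceq\kappa I\}.$$

**Tangent Gaussian.** Fix a point $w$ of a $d$-dimensional Riemannian manifold and coordinates on its tangent space. Then $\langle u,v\rangle_w=u^TGv$ for some $G\in\mathrm{SPD}(d)$. The tangent Gaussian has density proportional to $\exp(-\langle x,x\rangle_w/2\sigma^2)$, so it equals $\mathcal N(0,\sigma^2G^{-1})$. For sampling we may take $\sigma=1$.

**Query lower bounds for sampling.** Braverman et al. (2020) prove that estimating the smallest eigenvalue of a Wishart matrix takes $\Omega(d)$ matrix-vector products. Chewi et al. (2023) connect this to Gaussian sampling and, with a further Krylov argument, obtain a lower bound of $\widetilde\Omega(\min\{\sqrt\kappa\log d,d\})$ products. Zhou & Suzuki (2026) also study Gaussian sampling with this oracle. One product answers an inner product query, so these bounds apply to our problem, and they are the best earlier bounds for it that we know. They cannot exceed $d$, since $d$ products reveal $G$.

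Vempala (2026) proves a nearly quadratic bound for uniform sampling from a convex body. There each membership query returns one bit, whereas our answers are exact real numbers. Rashtchian et al. (2020) study queries $u^TGv$ for other matrix problems.

From Braverman et al. and Chewi et al. we take the idea that the length of a sample exposes small eigenvalues, and the use of a Wishart matrix in Theorem 8. Their Wishart analysis relies on a smaller Wishart matrix remaining after each product. Scalar queries do not preserve this structure, and we use convexity in its place.

## 3 Sampling with inner product queries

**Definition 1 (Procedure).** A *query* is a matrix $Q\in\mathrm{SYM}(d)$, and its answer is $\mathrm{tr}(QG)$. A *$q$-query procedure* draws a random seed independently of $G$, makes at most $q$ queries, and returns $x\in\mathbb R^d$. The queries and the output are arbitrary Borel functions of the seed and the preceding answers.

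The inner product $\langle u,v\rangle_w$ is the query $Q=(uv^T+vu^T)/2$. Our lower bounds allow all queries, while the upper bounds use only inner products.

**Definition 2 (Samplers and private noise).** Let $\mathcal G\subseteq\mathrm{SPD}(d)$. A procedure is an *$\alpha$-sampler on $\mathcal G$* if, for each $G\in\mathcal G$, its output is within total variation distance $\alpha$ of $\mathcal N(0,G^{-1})$. It is an *$(\epsilon,\delta)$-private noise generator on $\mathcal G$* if
$$\mathbb P[x\in S]\le e^\epsilon\,\mathbb P[x+u\in S]+\delta$$
for each $G\in\mathcal G$, each $u$ with $u^TGu\le1$, and each Borel set $S$.

The last condition is necessary if adding $x$ is to privatize all tangent vector statistics of Riemannian sensitivity one. The following upper bounds are standard; see Chewi et al. (2023) for the polynomial method behind the second.

**Claim 1.** *There is a $0$-sampler on $\mathrm{SPD}(d)$ that uses $N_d$ inner products. For $0<\alpha<1$, there is an $\alpha$-sampler on $\mathcal G_\kappa$ that uses $\mathcal O(d\min\{\sqrt\kappa\log(2d/\alpha),d\})$ inner products.*

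Suppose the unknown matrix lies in a known affine space $E$ of dimension $T\ge q$. At each stage, the matrices consistent with the answers form an affine subspace, which we call the *slice*. Only the component of a query parallel to the current slice carries information. By projecting, normalizing, replacing redundant queries and padding, we may assume that there are exactly $q$ queries and that each is a unit vector parallel to the current slice. For a fixed seed, let $A(a)$ be the final slice for answers $a\in\mathbb R^q$.

**Lemma 2.** *For a fixed seed and every Borel function $f\ge0$,*
$$\int_Ef=\int_{\mathbb R^q}\Big(\int_{A(a)}f\Big)\,da,$$
*where each affine space carries its Lebesgue measure. In particular, if the unknown matrix has density $f$, then given the seed and answers it almost surely has density proportional to $f$ on $A(a)$.*

The next lemma is the scaling law for volume, applied to a slice of the positive semidefinite cone. Its conclusion depends on the slice only through its dimension.

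**Lemma 3.** *Let $A$ be a $D$-dimensional affine space of symmetric matrices, and suppose that $P=\{M\in A:M\succeq0\}$ has finite positive volume. If $M$ is uniform on $P$, then for every $M^0\in P$ and $0\le t<1$,*
$$\mathbb P[M\succeq tM^0]=(1-t)^D.$$

## 4 Lower bound for unrestricted metrics

As $\lambda(G)\to0$, the noise must grow in coordinates. A procedure that omits even one query cannot guarantee this.

**Lemma 4.** *Consider a procedure with fewer than $N_d$ queries, and let $\gamma>0$. There exist $R<\infty$ and matrices $G_j\in\mathrm{SPD}(d)$ with $\lambda(G_j)\to0$ such that $\mathbb P[|x|\le R]\ge1-\gamma$ on every $G_j$.*

The proof follows the boundary of the positive definite cone through the successive slices. To isolate nearly singular matrices, the procedure would have to cut parallel to a flat piece of this boundary. Concavity of $\lambda$ implies that almost no slice of dimension at least two has such a piece.

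**Theorem 5 (Optimality of Gram–Schmidt).** *Let $d\ge1$. A procedure with fewer than $d(d+1)/2$ queries is not an $\alpha$-sampler on $\mathrm{SPD}(d)$ for any $\alpha<1$. Nor is it an $(\epsilon,\delta)$-private noise generator on $\mathrm{SPD}(d)$ for any $\epsilon<\infty$ and $\delta<1$.*

**Remark 1.** The privacy statement assumes nothing about the size of the noise. It does need an unrestricted class of metrics. On $\mathcal G_\kappa$, sufficiently large Euclidean Gaussian noise is private for $\epsilon,\delta>0$ and uses no queries.

## 5 Lower bounds for bounded condition number

### 5.1 The hard metrics

Fix $0<\theta<1/2$ and an integer $1\le b\le d/2$. Put $B=\lfloor d/(2b)\rfloor$ and $\eta=\theta/N_b$. Let $H_1,\dots,H_B$ be independent and uniform on $\{H\in\mathrm{SYM}(b):0\preceq H\preceq I\}$, and set
$$M_j=\mathrm{diag}(H_j,I-H_j),\qquad M=\mathrm{diag}(M_1,\dots,M_B,I_{d-2bB}),\qquad G=I+M/\eta.\tag{1}$$
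Then $G\in\mathcal G_\kappa$ whenever $b^2\le\theta(\kappa-1)$. Pairing $H_j$ with $I-H_j$ makes $M$ uniform on the whole positive semidefinite part of an affine space, and it forces $M\preceq I$ there.

Call block $j$ *soft* if $\lambda(M_j)\le\eta$. The blocks are soft independently, each with probability
$$1-(1-2\eta)^{N_b}\le2\theta.\tag{2}$$
For small $\theta$, a tangent Gaussian sample is short on most blocks and has length of order one on most soft blocks. It therefore yields a short list containing nearly all soft blocks. Producing such a list takes a constant fraction of the $BN_b$ queries that determine $G$.

**Lemma 6.** *Suppose that a set $F\subseteq\{1,\dots,B\}$ is computed from at most $BN_b/4$ queries to the matrix (1). Let $\mathcal E$ be the event that $|F|\le B/8$ and at most $\theta B/20$ soft blocks lie outside $F$. Then $\mathbb P[\mathcal E]\le e^{-\theta B/4}$.*

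### 5.2 Sampling lower bounds

**Theorem 7 (Dependence on the condition number).** *There are absolute constants $c,C>0$ with the following property. Let $0\le\alpha<1$ and $L=\log(4/(1-\alpha))$. If $\kappa\ge C$ and $d\ge CL$, then every $q$-query $\alpha$-sampler on $\mathcal G_\kappa$ satisfies*
$$q\ge c\,d\min\{\sqrt\kappa,\ d/L\}.$$

**Remark 2.** Suppose that an $\alpha$-sampler uses at most $\bar q$ queries in expectation. Stopping it after $2\bar q/(1-\alpha)$ queries gives a $(1+\alpha)/2$-sampler. For fixed $\alpha$, Theorem 7 therefore also bounds expected cost.

**Theorem 8 (Leading constant).** *There is an absolute constant $C$ with the following property. If $0<\alpha\le1/8$, $d\ge C\log(1/\alpha)$ and $\kappa\ge Cd^2/\alpha^4$, then every $q$-query $\alpha$-sampler on $\mathcal G_\kappa$ satisfies*
$$q\ge\frac{d(d+1)}2-44\alpha d^2-1.$$

### 5.3 Privacy lower bound

By Remark 1, a privacy lower bound on $\mathcal G_\kappa$ must limit the size of the noise. We use a condition that holds whenever $\mathbb E[xx^T]\preceq\sigma^2G^{-1}$, that is, whenever the second moments are dominated by those of a tangent Gaussian.

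**Theorem 9 (Non-Gaussian noise).** *For every $\epsilon\ge0$ and $\sigma>0$ there are $c,C>0$ with the following property. Let $\delta\le1/400$ and $\kappa,d\ge C$. Suppose that a $q$-query $(\epsilon,\delta)$-private noise generator on $\mathcal G_\kappa$ satisfies $\mathbb E|x|^2\le\sigma^2\,\mathrm{tr}(G^{-1})$ for all $G\in\mathcal G_\kappa$. Then $q\ge c\,d\min\{\sqrt\kappa,d\}$.*

### 5.4 Discussion: Gram–Schmidt vs MCMC vs isometric transport

1. **Gram–Schmidt.** Its number of inner products is exactly optimal for unrestricted metrics. At fixed error, it is optimal in order once $\kappa$ is of order $d^2$. For smaller $\kappa$, above an absolute constant, the polynomial sampler of Claim 1 is optimal up to a factor $\log d$.

2. **MCMC.** Evaluating the unnormalized density at a point is one query. Hence every method based on such evaluations needs $\Omega(d\min\{\sqrt\kappa,d\})$ of them in the range of Theorem 7, counting initialization and tuning. This is also a lower bound for log-concave sampling from exact function values, valid already for Gaussian targets.

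3. **Isometric transport.** A known reference point does not remove the cost. Give $\mathbb R^d$ the metric $G_z=I+\chi(z)(G-I)$, where $\chi$ is a known smooth function with values in $[0,1]$, $\chi(\widehat w)=0$ and $\chi(w)=1$. An inner product at any point can be simulated by one query to $G$. Consider a routine that applies a linear isometry from $\widehat w$ to $w$, chosen independently of its input vector. On a standard Gaussian input it is a $0$-sampler. If it accesses the metric only through inner products and works for all $G$, it needs $N_d$ of them in the worst case to transport a single vector.

## 6 Conclusion

The fast samplers of Utpala et al. (2023) depend on explicit knowledge of the geometry. For an unrestricted black-box metric, the Gram–Schmidt count cannot be reduced, even by changing the distribution of the additive noise. A bound on the condition number helps only to the extent described by Claim 1 and Theorem 7. We have not closed the logarithmic gap between these two results, and our constants are far from optimized. The privacy bounds do not cover noise that depends on the gradient.

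## A Proofs

### A.1 Proofs of Section 3

*Proof of Claim 1.* Reading the $N_d$ entries of $G$ allows Gram–Schmidt to be run without further queries, which gives an exact sample. This also proves the second bound when $\kappa>d^2$.

Let $\kappa\le d^2$. Chebyshev approximation of $s^{-1/2}$ gives a polynomial $P$ of degree $\mathcal O(\sqrt\kappa\log(2d/\alpha))$ with $|\sqrt s\,P(s)-1|\le\alpha/(2\sqrt d)$ on $[1,\kappa]$. Return $P(G)g$ with $g\sim\mathcal N(0,I)$. Each multiplication by $G$ costs $d$ inner products. Let $r_i$ be the value of $\sqrt sP(s)$ at the $i$th eigenvalue of $G$. The Kullback–Leibler divergence of the output from the target is
$$\tfrac12\sum_i(r_i^2-1-2\log r_i)\le2\sum_i(r_i-1)^2\le\alpha^2/2.$$
Pinsker's inequality finishes the proof. □

*Proof of Lemma 2.* Given the preceding answers, the next query is a fixed unit vector parallel to the current slice. By Tonelli's theorem, the integral over that slice is the integral, over the next answer, of the integrals over the resulting parallel hyperplanes. Apply this $q$ times. To obtain the conditional law, multiply $f$ by arbitrary indicator functions of the matrix and the answers, and use the independence of the seed. □

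*Proof of Lemma 3.* For $M\in A$, the matrix $(M-tM^0)/(1-t)$ is an affine combination of points of $A$. It belongs to $P$ exactly when $M\succeq tM^0$. Hence
$$\{M\in P:M\succeq tM^0\}=tM^0+(1-t)P,$$
and this set has relative volume $(1-t)^D$. □

### A.2 Proofs of Section 4

The function $\lambda$ is concave on $\mathrm{SYM}(d)$. On the open set $\mathcal U$ where the smallest eigenvalue is simple, it is real analytic with gradient $vv^T$, where $v$ is a corresponding unit eigenvector. Let $\Sigma=\{G\in\mathcal U:\lambda(G)=0\}$. Fix a continuous function $p\ge0$, compactly supported in $\mathcal U$, whose surface integral over $\Sigma$ is one.

Let $A$ be an affine subspace with direction space $V$, and let $\nabla_V\lambda$ be the projection of $\nabla\lambda$ onto $V$. Define
$$\Sigma_A=\{G\in A\cap\Sigma:\nabla_V\lambda(G)\ne0\},\qquad \Phi(A)=\int_{\Sigma_A}\frac{p}{|\nabla_V\lambda|}.$$
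The set $\Sigma_A$ is an analytic hypersurface of $A$, possibly empty. The integral is with respect to surface measure, which is counting measure if $A$ is a line.

Call $A$ *nondegenerate* if, for every nonzero $\Delta\in V$, the derivative $\partial_\Delta\lambda$ does not vanish identically on any nonempty open subset of $\Sigma_A$. Every line is nondegenerate, by the definition of $\Sigma_A$. So is $\mathrm{SYM}(d)$. Indeed, if $v^T\Delta v=0$ on an open subset of $\Sigma$, then conjugating by small rotations shows that it vanishes for an open set of unit vectors $v$, and so $\Delta=0$.

**Lemma 10.** *Let $A$ be nondegenerate of dimension $k\ge2$, let $Q\in V$ be a unit vector, and put $A_s=\{G\in A:\mathrm{tr}(QG)=s\}$. Then $A_s$ is nondegenerate for almost every $s$, and $\int\Phi(A_s)\,ds=\Phi(A)$.*

*Proof.* Let $V'=V\cap Q^\perp$ and
$$\Sigma'=\{G\in\Sigma_A:\nabla_{V'}\lambda(G)\ne0\}=\bigcup_s\Sigma_{A_s}.$$
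For any nonzero $\Delta\in V'$, the set $\Sigma_A\setminus\Sigma'$ lies in the zero set of $\partial_\Delta\lambda$. This zero set is null in $\Sigma_A$, by analyticity and nondegeneracy. The gradient of $G\mapsto\mathrm{tr}(QG)$ along $\Sigma'$ has norm $|\nabla_{V'}\lambda|/|\nabla_V\lambda|>0$. The coarea formula now gives the integral identity.

It remains to prove nondegeneracy, for which we may assume $k\ge3$. Cover $\Sigma'$ by countably many analytic charts $\psi(s,y)$ with $\mathrm{tr}(Q\psi(s,y))=s$. Here $s$ ranges over an interval and $y$ over a ball in $\mathbb R^{k-2}$. In one such chart, put
$$n(s,y)=\nabla_{V'}\lambda(\psi(s,y)),\qquad Z(s)=\{\Delta\in V':\Delta\perp n(s,y)\text{ for all }y\}.$$
If $A_s$ is degenerate, then analyticity in $y$ shows that $Z(s)\ne\{0\}$ in some chart. It therefore suffices to prove that, in each chart, $Z(s)=\{0\}$ for almost every $s$.

Let $r$ be the maximum over $s$ of the dimension of the span of $n(s,\cdot)$. Choose $s_0,y_1,\dots,y_r$ such that the vectors $n(s_0,y_i)$ are independent. If $r=\dim V'$, the determinant of the $n(s,y_i)$ is a nonzero analytic function of $s$, and we are done.

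Suppose that $r<\dim V'$. Near $s_0$, the space $Z(s)$ is the orthogonal complement in $V'$ of the $n(s,y_i)$. It is thus an analytic family of nonzero subspaces. Every analytic section $\Delta(s)\in Z(s)$ satisfies
$$\partial_{\Delta(s)}\lambda(\psi(s,y))=0\quad\text{for all }y.\tag{3}$$
Since $\Delta(s)\in V'$, this says that $\Delta(s)$ is tangent to $\Sigma_{A_s}$. We may therefore differentiate (3) along $\Sigma_{A_s}$ in the direction $\Delta(s)$, which gives $\nabla^2\lambda[\Delta(s),\Delta(s)]=0$. The Hessian is negative semidefinite, so
$$\nabla^2\lambda[\Delta(s),\cdot\,]=0.$$
Differentiating (3) with respect to $s$ now gives $\partial_{\Delta'(s)}\lambda(\psi(s,y))=0$ for all $y$. Hence $\Delta'(s)\in Z(s)$.

An analytic basis of $Z(s)$ therefore solves a linear system $\Delta_i'=\sum_jc_{ij}(s)\Delta_j$. The components orthogonal to $Z(s_0)$ solve the same system with zero initial data, so $Z(s)=Z(s_0)$ near $s_0$. A fixed nonzero $\Delta\in Z(s_0)$ then has $\partial_\Delta\lambda=0$ on an open subset of $\Sigma_A$. This contradicts the nondegeneracy of $A$. □

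*Proof of Lemma 4.* Pad the procedure to $N_d-1$ queries, so that its final slices are lines. Let $p_j=j\,p\,\mathbf 1\{0<\lambda\le1/j\}$. Since $|\nabla\lambda|=1$ on $\mathcal U$, the coarea formula gives $\int p_j\to1$.

For a seed $\omega$ and answers $a$, define the Borel function
$$g(\omega,a)=\liminf_{j\to\infty}\int_{A(\omega,a)}p_j.$$
On a line $A$, a small neighborhood of a point of $\Sigma_A$ contributes $p/|\nabla_V\lambda|$ in the limit. Thus $g(\omega,a)\ge\Phi(A(\omega,a))$.

Lemma 10 and backward induction show that, from any nondegenerate intermediate slice $A$, the integral of $g$ over the remaining answers is at least $\Phi(A)$. Applied to the initial slice $\mathrm{SYM}(d)$, this gives $\int g(\omega,a)\,da\ge1$ for every seed.

By Lemma 2 and Fatou's lemma,
$$\liminf_{j\to\infty}\int p_j(G)\,\mathbb P_G[|x|\le R]\,dG\ \ge\ \mathbb E_\omega\int g(\omega,a)\,\mathbf 1\{|x(\omega,a)|\le R\}\,da,$$
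where $\mathbb P_G$ refers to a run on $G$. By monotone convergence, the right side exceeds $1-\gamma/2$ for some finite $R$. Since $\int p_j\to1$, for every large $j$ there is a matrix $G_j$ with $0<\lambda(G_j)\le1/j$ and $\mathbb P_{G_j}[|x|\le R]\ge1-\gamma$. □

*Proof of Theorem 5.* Apply Lemma 4, and let $v_j$ be a unit eigenvector for $\lambda(G_j)$. Under $\mathcal N(0,G_j^{-1})$, the coordinate along $v_j$ has variance tending to infinity. The probability of the ball $S=\{x:|x|\le R\}$ therefore tends to zero. An $\alpha$-sampler must have $\alpha\ge1-\gamma$, and $\gamma>0$ is arbitrary.

For privacy, let $u_j=v_j/\sqrt{\lambda(G_j)}$. Then $u_j^TG_ju_j=1$, and $|u_j|>2R$ for large $j$. Hence $\mathbb P[x+u_j\in S]\le\gamma$, and privacy requires $1-\gamma\le e^\epsilon\gamma+\delta$. This fails for small $\gamma$. □

### A.3 Proofs of Section 5

#### A.3.1 Proof of Lemma 6

Put $T=BN_b$ and $k=\theta B/20$. Queries to $G$ and to $M$ are equivalent, and $M$ is uniform on the positive semidefinite part of an affine space of dimension $T$.

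For a fixed set $J$ with $|J|\le k$, let $\mathcal E_J$ be the event that $|F|\le B/8$, all blocks in $J$ are soft, and no block outside $F\cup J$ is soft. These events cover $\mathcal E$.

To bound $\mathbb P[\mathcal E_J]$, extend the procedure so that, if $|F|\le B/8$, it reads $H_j$ completely for each $j\in F\cup J$. This makes at most $T/4+T/8+T/8$ queries in total. Pad to $\lfloor T/2\rfloor$ queries and condition on the seed and all answers. These determine whether $|F|\le B/8$ and, in that case, whether all blocks in $J$ are soft. Suppose that both hold.

By Lemma 2, $M$ is uniform on the positive semidefinite part $P$ of a slice of dimension at least $T/2$. Choose $M^0\in P$. The blocks in $F\cup J$ and the final identity block agree in $M$ and $M^0$. Every other block that is not soft satisfies $M_j\succeq\eta I\succeq\eta M_j^0$. Thus $\mathcal E_J$ implies $M\succeq\eta M^0$. By Lemma 3, its conditional probability is at most $(1-\eta)^{T/2}\le e^{-\theta B/2}$.

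Averaging and using (2), we obtain $\mathbb P[\mathcal E_J]\le(2\theta)^{|J|}e^{-\theta B/2}$. Finally,
$$\sum_{|J|\le k}(2\theta)^{|J|}\le40^k\Big(1+\frac\theta{20}\Big)^B\le\exp\Big(\frac{1+\log40}{20}\,\theta B\Big)\le e^{\theta B/4}.$$
A union bound finishes the proof. □

#### A.3.2 The length of a typical sample

**Lemma 11.** *Let $\eta>0$.*

1. *If $H$ is uniform on $\{H\in\mathrm{SYM}(b):0\preceq H\preceq I\}$, then $\mathbb E\,\mathrm{tr}[(I+H/\eta)^{-1}]\le\sqrt{2\eta N_b}$.*
2. *If $H$ has density proportional to $e^{-\mathrm{tr}H}$ on $\mathrm{SPD}(d)$, then $\mathbb E\,\mathrm{tr}[(I+H/\eta)^{-1}]\le\sqrt{2\eta d}$.*

*Proof.* Put $Y=(H+\eta I)^{-1}$, so the trace in question is $\eta\,\mathrm{tr}Y$. The derivative of $H\mapsto-Y$ is $X\mapsto YXY$. Its trace on the space of symmetric matrices is $\frac12[(\mathrm{tr}Y)^2+\mathrm{tr}(Y^2)]$.

For the first statement, consider the vector field
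$$f(H)=H(I-H)Y=-H+(1+\eta)I-\eta(1+\eta)Y.$$
At almost every boundary point, the normal is $\pm vv^T$ with $Hv=0$ or $Hv=v$. In both cases $v^Tf(H)v=0$. The divergence theorem gives
$$\tfrac12\eta(1+\eta)\,\mathbb E[(\mathrm{tr}Y)^2+\mathrm{tr}(Y^2)]=N_b.$$

For the second statement, take $f(H)=HY=I-\eta Y$. This field is bounded and has zero normal component on the boundary of the cone. Integration by parts against $e^{-\mathrm{tr}H}$ gives
$$\tfrac12\eta\,\mathbb E[(\mathrm{tr}Y)^2+\mathrm{tr}(Y^2)]=\mathbb E\,\mathrm{tr}f(H)\le d.$$
Both statements follow by the Cauchy–Schwarz inequality. □

We also use an elementary density bound. If a positive definite matrix $K$ has an eigenvalue at most $2$ and $y\sim\mathcal N(0,K^{-1})$, then the coordinate of $y$ along the corresponding eigenvector has variance at least $1/2$. Hence
$$\mathbb P[|y|\le\rho]\le2\rho/\sqrt\pi.\tag{4}$$

#### A.3.3 Proof of Theorem 7

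Use (1) with
$$\theta=10^{-12},\qquad b=\Big\lfloor\min\Big\{\sqrt{\theta(\kappa-1)},\ \frac{\theta d}{480L}\Big\}\Big\rfloor.$$
For large enough $C$ we have $b\ge1$. Also $G\in\mathcal G_\kappa$ and $B\ge d/(4b)\ge120L/\theta$. For $x\in\mathbb R^d$, let $x_j$ be its part in block $j$. Define $F=\{j:|x_j|>\rho\}$ with $\rho=1/100$.

First let $x$ have the exact conditional law $\mathcal N(0,G^{-1})$. The pairs $(M_j,x_j)$ are then independent. Lemma 11, applied to $H_j$ and to $I-H_j$, gives $\mathbb E|x_j|^2\le2\sqrt{2\theta}$. By Markov's inequality, (2) and (4),
$$\mathbb P[j\in F]\le\frac{2\sqrt{2\theta}}{\rho^2}\le\frac1{16},\qquad \mathbb P[j\text{ is soft and }j\notin F]\le\frac{4\theta\rho}{\sqrt\pi}\le\frac\theta{40}.$$
A sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. Therefore
$$\mathbb P[\mathcal E]\ge1-e^{-B/48}-e^{-\theta B/120}.$$

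Replacing the exact sample by the output of an $\alpha$-sampler changes the joint law of $(M,x)$ by at most $\alpha$ in total variation. If $q\le BN_b/4$, Lemma 6 then gives
$$\alpha\ge1-3e^{-\theta B/120}\ge1-3e^{-L}=1-\tfrac34(1-\alpha)>\alpha,$$
a contradiction. Thus $q>BN_b/4\ge db/32$, which is the claimed bound. □

#### A.3.4 Proof of Theorem 8

We may assume that $D=N_d-1-q\ge1$. Put $\theta=\alpha^4/128$ and $\eta=\theta/d$. Let $H$ have density proportional to $e^{-\mathrm{tr}H}$ on $\mathrm{SPD}(d)$, and let $G=I+H/\eta$. Call $H$ *soft* if $\lambda(H)\le\eta$. Translation by $\eta I$ shows that this has probability $1-e^{-d\eta}\le\theta$.

The matrix $H$ is distributed as $XX^T/2$, where $X$ is a $d\times(d+1)$ standard Gaussian matrix. We have $\mathbb P[\|X\|>\sqrt d+\sqrt{d+1}+t]\le e^{-t^2/2}$ (Davidson & Szarek, 2001). For large enough $C$, it follows that
$$\mathbb P[\|H\|>6d]\le e^{-d/2}\le\theta\alpha,$$
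and that $\|H\|\le6d$ implies $G\in\mathcal G_\kappa$.

Let $U$ be the event that the sampler's output satisfies $|x|\le\alpha$. By Lemma 11, an exact sample violates this inequality with probability at most $\sqrt{2\theta}/\alpha^2=1/8$. Hence
$$\mathbb P[U,\ \|H\|\le6d]\ge1-\tfrac18-\alpha-\theta\alpha\ge\tfrac12.\tag{5}$$
Applying (4) and the sampling guarantee to each soft $H$ of norm at most $6d$ gives
$$\mathbb P[U,\ H\text{ soft}]\le\theta\Big(\frac{2\alpha}{\sqrt\pi}+\alpha\Big)+\theta\alpha\le3.13\,\theta\alpha.\tag{6}$$

Now add the query $\mathrm{tr}H$ and condition on the seed and all answers. By Lemma 2, $H$ is uniform on the positive semidefinite part $P$ of a slice of dimension $D$, and $P$ is bounded. Suppose that $P$ contains a matrix $H^0$ with $\|H^0\|\le6d$. If $H$ is not soft, then $H\succeq(\eta/6d)H^0$. By Lemma 3, the conditional probability that $H$ is soft is at least
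$$1-\Big(1-\frac\eta{6d}\Big)^D\ge1-e^{-\theta D/(6d^2)}\ge\frac{\theta D}{7d^2}.$$
The event $U$ and the existence of $H^0$ are both determined by the conditioning. By (5), they hold together with probability at least $1/2$. Therefore $\mathbb P[U,\ H\text{ soft}]\ge\theta D/(14d^2)$, and (6) gives $D\le44\alpha d^2$. □

#### A.3.5 Proof of Theorem 9

Put $\rho=e^{-\epsilon}/600$, and choose $\theta\in(0,1/2)$ with $40\sigma^2\sqrt\theta/\rho^2\le1/4$. Use (1) with
$$b=\big\lfloor\min\{\sqrt{\theta(\kappa-1)},\ \theta d/12\}\big\rfloor.$$
For large enough $C$ we have $b\ge1$. Also $G\in\mathcal G_\kappa$ and $B\ge d/(4b)\ge3/\theta$. Let $x$ be the generated noise and $F=\{j:|x_j|>\rho\}$.

By Lemma 11,
$$\mathbb E\,\mathrm{tr}(G^{-1})\le2\sqrt{2\theta}\,B+2b\eta\le5\sqrt\theta\,B.$$
Since $|F|\le|x|^2/\rho^2$, the moment condition and Markov's inequality give $\mathbb P[|F|>B/8]\le1/4$.

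Fix $G$ and a soft block $j$. There is a unit vector $v$ supported on this block with $v^TGv\le2$. For $|s|\le1/\sqrt2$, privacy applied to $u=sv$ gives
$$\mathbb P[j\notin F]\le\mathbb P[|v^Tx|\le\rho]\le e^\epsilon\,\mathbb P[|v^Tx+s|\le\rho]+\delta.$$
Averaging uniformly over these $s$ bounds the right side by $\sqrt2\,e^\epsilon\rho+\delta\le1/200$.

By (2), the expected number of soft blocks outside $F$ is at most $\theta B/100$. This number exceeds $\theta B/20$ with probability at most $1/5$. Hence $\mathbb P[\mathcal E]>1/2>e^{-\theta B/4}$, and Lemma 6 implies $q>BN_b/4\ge db/32$. □
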